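# Feynman meets Nakano: sampling and normalizing products of experts by matrix tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with a product of multivariate $t$-experts needs samples from the product and, for some purposes, its normalizing constant. The Dirichlet importance sampler proposed for these tasks can require exponentially many draws. We give algorithms for both tasks that assume nothing about the separation or conditioning of the experts. Locations and scales are given in binary, weights are given in unary, and the product is assumed to be integrable.

Let $D$ be the dimension and $\nu$ the degrees of freedom. Call a product *circular* if its scale matrices are Hermitian under $\mathbb R^D=\mathbb C^{D/2}$. For circular products, the running time is polynomial in the input size and in $\binom{D/2+\lceil\nu/2\rceil-1}{D/2}$. It is therefore polynomial for every fixed $\nu$, although these densities can be multimodal. For arbitrary products, the binomial coefficient is replaced by $(2+\nu/D)^{D}$. Under the randomized exponential time hypothesis, the exponent of the circular algorithm has optimal order for fixed $\nu$, and both exponents have optimal order for fixed $D$ and for $\nu\approx D$. As a consequence, convergent scalar Euclidean Feynman integrals in even spacetime dimension, with bounded superficial degree, can be approximated in time polynomial in the loop order.

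The main tool extends polynomial-time log-concave integration to matrix-valued densities that are log-Lipschitz and log-concave in the sense of Nakano.

## 1 Introduction

A product of experts (PoE) builds a complicated density by multiplying simple ones [2, 3]. Cai, Gower, Blei and Saul [1] proposed products of $t$-experts as a family for score-based variational inference (VI). These products can be skewed, heavy-tailed and multimodal, and their scores are linear in the expert weights. To draw samples, Cai et al. use an identity of Feynman [4] that writes the product as a mixture of $t$-distributions indexed by the simplex. They then apply importance sampling with a Dirichlet proposal.

This leaves open when the family is actually tractable. Consider two experts in the plane, with unit scales, weights equal to 2, and centers a distance $R$ apart. The mixing density on $[0,1]$ is proportional to
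$$w(1-w)\,[1+R^2w(1-w)]^{-3}.$$
Most of its mass lies within $O(R^{-2})$ of the two endpoints, and the Dirichlet proposal visits that region with probability $O(R^{-4})$. The cost is exponential in the number of bits of $R$. The example also shows that the latent variable inherits the multimodality of the product.

In this paper we show that a form of convexity survives this multimodality. For circular products, the latent density is one entry of a positive definite *matrix* function of the logarithmic Feynman parameters. This matrix function is log-concave in the sense of Nakano, a curvature condition from complex geometry [5, 6]. Its size depends only on $D$ and $\nu$. For arbitrary products, the latent density is a mixture of such entries, and we bound the mixture weights explicitly.

We then show how to integrate and sample such matrix functions. Ordinary simulated tempering normalizes each level by a scalar. It can fail when a mode that is negligible at one level dominates a later one. We normalize each level by a matrix instead. The resulting chain has an inverse-polynomial spectral gap that does not depend on the size of the matrix, and the algorithm never has to locate the modes.

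Together these ideas give a polynomial-time algorithm for circular products at every fixed $\nu$ (Theorem 4.1), and an algorithm for all products with overhead $(2+\nu/D)^{O(D)}$ (Theorem 4.2). We also prove conditional lower bounds (Theorem 4.3). Finally, Borinsky [20] asked whether an individual Feynman integral can be evaluated in time polynomial in its loop order. We answer this for convergent scalar Euclidean integrals of bounded superficial degree in even dimension, with arbitrary masses and momenta (Corollary 4.4).

We do not obtain polynomial time at fixed $\nu$ for products that are not circular.

## 2 A matrix-valued latent model for products of experts

### 2.1 Products of $t$-experts

We consider densities on $\mathbb R^D$ of the form
$$
q(z)=\frac1{C_\alpha}\prod_{k=1}^K A_k(z)^{-\alpha_k},\qquad
A_k(z)=\gamma_k+(z-\mu_k)^\top\Lambda_k(z-\mu_k),
\tag{1}
$$
where $\alpha_k>0$, $\gamma_k\ge0$, $\Lambda_k\succeq0$ and $A_k\not\equiv0$. The $t$-experts of [1] have $\gamma_k=1$. Allowing $\gamma_k=0$ also covers massless propagators. We assume throughout that $C_\alpha<\infty$, and we set
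$$\nu=2\sum_k\alpha_k-D.$$

Integrability has three immediate consequences. First, $\nu>0$, because the product is at least a constant times $(1+|z|)^{-D-\nu}$. Second, $\sum_k\Lambda_k\succ0$, because otherwise the product is constant in some direction. Third, the $A_k$ have no common zero, because the product would be homogeneous about that point.

The product is **circular** if $D$ is even and every $\Lambda_k$ defines a Hermitian form under the standard identification $\mathbb R^D=\mathbb C^{D/2}$. Equivalently, each expert is unchanged by $z-\mu_k\mapsto e^{i\theta}(z-\mu_k)$. The centers are arbitrary, so the product itself need not have any symmetry. Examples include:

- isotropic experts in even dimension;
- experts with $\Lambda_k=L_k\otimes I_{2s}$ for arbitrary $L_k\succeq0$, which arise in Feynman integrals and in regression with isotropic bivariate $t$-errors of known scale.

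**Input size.** All parameters are rational. We let $N$ be the length of the input when $\gamma_k,\mu_k,\Lambda_k$ are written in binary and the weights are written in unary over a common denominator. Distances and condition numbers may thus be exponential in $N$. Our samplers use exact real arithmetic, elementary functions, and uniform, Gaussian and gamma variates. Our estimators of $C_\alpha$ also run on a Turing machine (Appendix E.1).

### 2.2 Feynman parameterization in logarithmic coordinates

Adding a constant expert $A\equiv1$ does not change $q$. By adding one of weight less than 1 if necessary, we arrange that
$$\omega:=\sum_k\alpha_k-D/2$$
is the integer $\lceil\nu/2\rceil$, where $\nu$ keeps its original value. By splitting an expert in two if necessary, we also arrange that $K\ge2$. Write $\bar\alpha=\sum_k\alpha_k$.

In the circular case we work over $\mathbb C$ and put $n=D/2$. In the general case we work over $\mathbb R$ and put $n=D$. In both cases $A_k(z)=x^*M_kx$, where $x=(1,z)$ and $M_k\succeq0$ has size $n+1$.

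For $y\in\mathbb R^{K-1}$, set $y_K=0$ and define
$$
M(y)=\sum_ke^{y_k}M_k,\qquad \Lambda(y)=\sum_ke^{y_k}\Lambda_k,
$$
$$
F=\det M,\qquad U=\det\Lambda,\qquad V=F/U.
$$
Both matrices are positive definite by Section 2.1, and $1/V=(M^{-1})_{00}$. With $\mu(y)=\Lambda(y)^{-1}\sum_ke^{y_k}\Lambda_k\mu_k$, completing the square gives
$$\sum_ke^{y_k}A_k(z)=V(y)+\|z-\mu(y)\|^2_{\Lambda(y)}.$$

After the substitution $w_k=e^{y_k}/\sum_je^{y_j}$, the Feynman identity reads
$$
\prod_kA_k^{-\alpha_k}=\frac{\Gamma(\bar\alpha)}{\prod_k\Gamma(\alpha_k)}\int e^{\langle\alpha,y\rangle}\Big(\sum_ke^{y_k}A_k\Big)^{-\bar\alpha}dy .
$$
To integrate out $z$, define
$$
f_{\beta,c}(y)=e^{\langle\beta,y\rangle}\,U(y)^{-c}\,V(y)^{-\omega}.
\tag{2}
$$
The real determinant of a Hermitian form is the square of its complex determinant. This gives part (i) of the next result, which is the latent variable model of [1] in our coordinates. Part (ii) is proved in Appendix C.1.

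> **Result 2.1 (Latent density).** Let $f=f_{\alpha,1}$ in the circular case and $f=f_{\alpha,1/2}$ in the general case.
>
> (i) The normalizing constant is
> $$C_\alpha=\frac{\pi^{D/2}\,\Gamma(\omega)}{\prod_k\Gamma(\alpha_k)}\int f(y)\,dy.$$
> Suppose $y$ has density proportional to $f$, and $z\mid y$ is $t$-distributed with $2\omega$ degrees of freedom, location $\mu(y)$ and inverse scale $2\omega\Lambda(y)/V(y)$. Then $z\sim q$.
>
> (ii) All but an $\varepsilon$ fraction of the mass of $f$ lies in $[-R,R]^{K-1}$, where $R=\operatorname{poly}(N)\log(2/\varepsilon)$.

### 2.3 Lifting the latent density to a matrix

Let $G$ be a $C^2$ map from $\mathbb R^d$ to the positive definite Hermitian $r\times r$ matrices. Write $|v|_G^2=v^*Gv$ and
$$\Theta^G_{jk}=-\partial_k\big(G^{-1}\partial_jG\big).$$
Following Raufi [5], we call $G$ **Nakano log-concave** if, at every point,
$$
\sum_{j,k}v_k^*\,G\,\Theta^G_{jk}\,v_j\ \ge\ 0\qquad\text{for all }v_1,\dots,v_d\in\mathbb C^r.
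\tag{3}
$$
For $r=1$ this is ordinary log-concavity. The condition is unchanged by a constant change of basis. Multiplying $G$ by $e^{-\psi}$ adds $(\partial_j\partial_k\psi)I$ to $\Theta^G_{jk}$, so the condition is also preserved when $\psi$ is convex.

For a fixed vector $v$, the scalar function $v^*Gv$ need not be log-concave. When $G$ is diagonal, for instance, it is a mixture of $r$ log-concave functions.

Now put $m=\omega-1$. On the space of symmetric tensors $\operatorname{Sym}^m\mathbb C^{n+1}$, define
$$
G(y)=e^{\langle\beta,y\rangle}\,U(y)^{1-c}\,F(y)^{-1}\,\big(M(y)^{-1}\big)^{\otimes m}.
\tag{4}
$$
For $v=e_0^{\otimes m}$, the identity $(M^{-1})_{00}=1/V$ gives $v^*Gv=f_{\beta,c}$.

> **Result 2.2 (Matrix lift).** Let $c\ge1$ and $\beta\in\mathbb R_{\ge0}^K$. Then $f_{\beta,c}$ is a diagonal entry of the matrix function (4), which has size $r=\binom{n+\omega-1}{n}$ and is Nakano log-concave. With $\kappa=\sum_k\beta_k+cn+\omega$, it satisfies
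> $$G(y')\preceq e^{\kappa\|y-y'\|_\infty}G(y)\qquad\text{for all }y,y'. \tag{5}$$
> It can be evaluated in $\operatorname{poly}(N,r)$ operations.

The curvature statement is a form of the Demailly–Skoda theorem for symmetric powers [7, 8, 9]. Appendix C.2 gives a direct proof. The proof uses a full power of the determinant, which is why it needs $c\ge1$. Circular products supply exactly this power.

### 2.4 General products as mixtures

A general product has $c=1/2$. To raise the exponent, we multiply and divide by $U$. By the Cauchy–Binet formula,
$$U(y)=\sum_{|a|=D}U_a\,e^{\langle a,y\rangle},$$
where $a\in\mathbb Z_{\ge0}^K$ and $U_a\ge0$. Hence
$$
f_{\alpha,1/2}=\sum_{|a|=D}U_a\,f_{\alpha+a,\,3/2}.
\tag{6}
$$
Result 2.2 applies to every component. There can be about $K^D/D!$ components, but we do not need to list them.

Write $(x)_j=x(x+1)\cdots(x+j-1)$, and let
$$\operatorname{DM}(a)=\frac{D!}{(\bar\alpha)_D}\prod_k\frac{(\alpha_k)_{a_k}}{a_k!}.$$
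This is the law of the counts in $D$ independent draws from a random probability vector $w\sim\operatorname{Dir}(\alpha)$. The following bound is proved in Appendix C.3.

> **Result 2.3 (Mixture weights).** For every integrable product, the normalized weight of component $a$ in (6) is at most $L\cdot\operatorname{DM}(a)$, where
> $$L=2^D(\bar\alpha)_D/D!=(2+\nu/D)^{O(D)}.$$

Thus the Dirichlet distribution yields a proposal for the discrete index $a$ whose quality is independent of all locations and scales.

## 3 Matrix tempering

In this section $G$ is any Nakano log-concave function on $\mathbb R^d$ that satisfies (5) with $\kappa\ge1$. Given $v\ne0$, we want to integrate and sample $v^*Gv$ on the cube $\Omega=[-1,1]^d$.

### 3.1 Weighting the levels

Put $J=\lceil3\kappa\rceil$ and $h=2/J$. Divide $\Omega$ into $J^d$ cells of side $h$, and let $X$ be the set of their centers. For $0\le i\le J$ and $x\in X$, define
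$$
G_i(x)=G(ix/J),\qquad Z_i=\sum_{x\in X}G_i(x),\qquad
\rho_i(x)=\frac1r\operatorname{tr}\big(Z_i^{-1}G_i(x)\big).
\tag{7}
$$
Each $\rho_i$ is a probability distribution, and $\rho_0$ is uniform.

If $G$ is diagonal, $\rho_i$ gives each of its $r$ components mass $1/r$ at every level, however small the true mass of that component may be. Formula (7) continues to make sense when the matrices do not commute and no such components exist.

The matrices $Z_i$ are unknown, so we work with estimates. Call $W_i$ **accurate** if $\frac12Z_i^{-1}\preceq W_i\preceq2Z_i^{-1}$, and set
$$p_i(x)=\frac1r\operatorname{tr}\big(W_iG_i(x)\big).$$

The **tempering chain on levels $0,\dots,I$** is the lazy Metropolis chain on $\{0,\dots,I\}\times X$ with stationary distribution $\Pi(i,x)\propto p_i(x)$. With probability $1/2$ it stays put. Otherwise it proposes one of the $2(d+1)$ grid neighbors uniformly, and it rejects proposals outside the state space. Every run starts at level 0 from a uniform point.

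### 3.2 Learning the weights

The weights are learned one level at a time.

> **Algorithm 1 (Matrix tempering).**
>
> 1. Set $W_0=(J^dG(0))^{-1}$.
> 2. For $I=0,\dots,J-1$, obtain states $(i_b,x_b)$ from independent runs of the chain on levels $0,\dots,I$. Set
> $$W_{I+1}^{-1}=\frac{\sum_b\mathbf 1[i_b=I]\;G_{I+1}(x_b)/p_I(x_b)}{\sum_b\mathbf 1[i_b=0]}.$$
> 3. Obtain states $(i_b,x_b)$ from independent runs on all levels. Draw $y_b$ uniformly from the cell of $x_b$, and set
> $$Y_b=\mathbf 1[i_b=J]\;v^*G(y_b)v/p_J(x_b).$$
> 4. **Integral:** return $h^d\sum_bY_b\big/\sum_b\mathbf 1[i_b=0]$.
> 5. **Sample:** accept each $y_b$ with probability $Y_b/(8r\,v^*W_J^{-1}v)$, and return the first accepted point.

If a step is undefined or no point is accepted, the algorithm returns an arbitrary answer. The analysis counts this as a failure.

### 3.3 Convergence theorem

> **Theorem 3.1.** Let $G$ be Nakano log-concave on $\mathbb R^d$, of size $r$, and suppose it satisfies (5) with $\kappa\ge1$.
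>
> (i) With accurate weights, the tempering chain on levels $0,\dots,I$ has inverse spectral gap $O(d^3\kappa^4)$ for every $I\le J$. The implied constant is absolute.
>
> (ii) With probability at least $1-\delta$, Algorithm 1 estimates $\int_\Omega v^*Gv$ to relative error $\varepsilon$. It uses $\operatorname{poly}(d,r,\kappa,1/\varepsilon,\log(1/\delta))$ operations and evaluations of $G$.
>
> (iii) Algorithm 1 samples from the density proportional to $v^*Gv$ on $\Omega$, to total variation error $\varepsilon$, using $\operatorname{poly}(d,r,\kappa,\log(1/\varepsilon))$ operations and evaluations.

For $r=1$, this is the classical theorem on log-concave sampling and integration [10, 11]. For $r>1$, a single level may mix exponentially slowly, so we cannot argue by proving a spectral gap at each level.

The proof uses the matrix structure as follows. A slowly varying scalar function $g$ need not be close to a constant. A matrix Poincaré inequality shows, however, that multiplication by $g$ is close to a constant *matrix* $T$. The eigenvalues of $T$ play the role of the values of $g$ on the modes. Eigenvalues do not depend on the choice of inner product, so they can be carried from one level to the next. This reduces the variance at every level to the variance at level 0. The details are in Appendix D.

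## 4 The complexity of inference

### 4.1 Circular products

> **Theorem 4.1.** Let $q$ be an integrable circular product with input size $N$, and put
> $$r=\binom{D/2+\lceil\nu/2\rceil-1}{D/2}.$$
> Then $C_\alpha$ can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in time $\operatorname{poly}(N,r,1/\varepsilon)$. A sample within total variation distance $\varepsilon$ of $q$ can be drawn in time $\operatorname{poly}(N,r,\log(1/\varepsilon))$.

The size of the matrix satisfies
$$r\le\min\big\{(1+D/2)^{\nu/2},\ (1+\nu/2)^{D/2},\ 2^{(D+\nu)/2}\big\}.$$
In particular, the running time is polynomial for every fixed $\nu$, with any number of experts in any dimension. When $\nu\le2$ we have $r=1$, and ordinary log-concavity suffices. The matrix argument handles all larger $\nu$.

### 4.2 General products

> **Theorem 4.2.** Let $q$ be any integrable product (1), with input size $N$. In time
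> $$\operatorname{poly}(N,1/\varepsilon)\cdot(2+\nu/D)^{O(D)},$$
> one can estimate $C_\alpha$ to relative error $\varepsilon$ with probability at least $3/4$, and draw a sample within total variation distance $\varepsilon$ of $q$.

The degree of the polynomial is an absolute constant. Neither the number of experts nor the logarithm of a condition number is raised to a power that depends on $D$.

### 4.3 Lower bounds

The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $u$ variables in time $O(2^{cu})$.

> **Theorem 4.3.** Assume randomized ETH. Consider the problem of approximating $C_\alpha$ within a factor of 2 for integrable circular products with all $\gamma_k=\alpha_k=1$. There is $c>0$ such that no bounded-error algorithm solves it in time
>
> (a) $O(N^{c\nu})$, for any fixed, sufficiently large even $\nu$;
>
> (b) $O(N^{cD})$, for any fixed, sufficiently large even $D$;
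>
> (c) $\operatorname{poly}(N)\,2^{cD}$, on instances with $\nu=D+4$.

Up to constant factors in the exponent, the three parts match the three bounds on $r$ above. Parts (b) and (c) also match Theorem 4.2. Theorems 4.1–4.3 are proved in Appendix E.

### 4.4 Feynman integrals

A scalar Euclidean Feynman integral with $\ell$ loops in $2s$ spacetime dimensions has the form
$$
\int_{(\mathbb R^{2s})^\ell}\prod_e\Big(m_e^2+\Big|P_e+\sum_{j=1}^\ell\sigma_{ej}k_j\Big|^2\Big)^{-\alpha_e}dk_1\cdots dk_\ell .
$$
Here $\sigma_{ej}\in\{0,\pm1\}$, and $P_e$ is a sum of external momenta. The scale matrices are $\sigma_e\sigma_e^\top\otimes I_{2s}$, so the integral is the normalizing constant of a circular product. Its superficial degree $\sum_e\alpha_e-s\ell$ equals $\nu/2$. Theorem 4.1 therefore gives the following.

> **Corollary 4.4.** Fix an even spacetime dimension and a bound on the superficial degree. Convergent scalar Euclidean Feynman integrals then admit a fully polynomial randomized approximation scheme. The graph, the rational masses $m_e\ge0$, the rational external momenta, and the positive propagator powers (in unary) are all part of the input.

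A connected graph with $E$ external legs has superficial degree $E/2-2$ in four-dimensional $\phi^4$ theory, and $E-3$ in six-dimensional $\phi^3$ theory. For any fixed number of legs, the corollary thus covers every convergent graph of these theories, at every loop order. The momenta need not be generic.

## 5 Discussion of results, limitations, and open questions

For circular products, the cost of inference is governed by the size of one matrix, and this size does not depend on where the experts lie or how they are scaled. The samplers return unweighted draws with a total variation guarantee. They can therefore replace the importance sampler in the score-matching iteration of [1].

The main limitation concerns general products with $\nu\ll D$, where our bound is still $2^{O(D)}$. We do not know whether they admit a polynomial-time algorithm for every fixed $\nu$. In our approach, the obstacle is the exponent $c=1/2$ in (2).

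Our polynomial bounds are also large, and we have not tested the algorithm numerically. A practical version would need to replace the grid walk by a gradient-based chain. Finally, Corollary 4.4 does not cover divergent integrals, numerators, or Minkowski kinematics.

## References

1. D. Cai, R. M. Gower, D. M. Blei, L. K. Saul. Fisher meets Feynman: score-based variational inference with a product of experts. NeurIPS, 2025. arXiv:2510.21598.
2. G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.
3. M. Welling, G. E. Hinton, S. Osindero. Learning sparse topographic representations with products of Student-t distributions. NeurIPS, 2002.
4. R. P. Feynman. Space-time approach to quantum electrodynamics. *Physical Review*, 1949.
5. H. Raufi. Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem. arXiv:1311.7343.
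6. D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. *Advances in Mathematics*, 2019. arXiv:1801.04862.
7. J.-P. Demailly, H. Skoda. Relations entre les notions de positivités de P. A. Griffiths et de S. Nakano pour les fibrés vectoriels. *Séminaire Lelong–Skoda*, 1980.
8. B. Berndtsson. Curvature of vector bundles associated to holomorphic fibrations. *Annals of Mathematics*, 2009.
9. K. Liu, X. Sun, X. Yang. Positivity and vanishing theorems for ample vector bundles. *Journal of Algebraic Geometry*, 2013.
10. M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 1991.
11. D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.
12. E. Marinari, G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhysics Letters*, 1992.
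13. D. Woodard, S. Schmidler, M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electronic Journal of Probability*, 2009.
14. R. Ge, H. Lee, A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. NeurIPS, 2018.
15. N. Tawn, G. Roberts, J. Rosenthal. Weight-preserving simulated tempering. *Statistics and Computing*, 2020.
16. M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 2004.
17. A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics*, 2017.
18. E. Akbas, S. Sra. A proof of the Matrix Spencer conjecture. arXiv:2608.28816.
19. N. Bansal, Y. Kook. A simpler proof of the Matrix Spencer theorem. arXiv:2609.16100.
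20. M. Borinsky. Tropical Monte Carlo quadrature for Feynman integrals. arXiv:2008.12310.
21. M. Borinsky. Tropicalized quantum field theory and global tropical sampling. arXiv:2508.14263.
22. E. Panzer. Hepp's bound for Feynman graphs and matroids. arXiv:1908.09820.
23. D. Brydges, T. Spencer. Fluctuation estimates for sub-quadratic gradient field actions. *Journal of Mathematical Physics*, 2012.
24. F. Milinanni, T. Farghly, J. Yang. Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513.
25. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.
26. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA, 2010.
27. L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 1995.

# Appendix

## A Overview

Appendix B discusses earlier work and identifies the ideas that we borrow. Appendix C proves the results on the latent model. Appendix D proves the convergence theorem for matrix tempering, and Appendix E proves the complexity bounds.

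## B Related work

**Products of experts.** Products of $t$-experts were introduced for generative modeling in [3]. The mixture representation and the formula for the normalizing constant in Result 2.1(i) are due to Cai et al. [1]. Their convergence theorem concerns the expert weights, and they assess the sampler empirically.

**Log-concave and heavy-tailed sampling.** Grid walks for convex bodies and log-Lipschitz densities go back to [10, 11]. Brydges and Spencer [23] used the convexity of a log-determinant in logarithmic scale variables to study nonconvex gradient fields. Recent mixing bounds for heavy-tailed targets [24] use a concavity condition that holds for a single $t$-density but excludes separated modes.

**Tempering and reweighting.** Simulated tempering is due to [12]. Its failure when the masses of modes change across levels is analyzed in [13]. Polynomial bounds for mixtures with components of a common shape appear in [14], and [15] proposes preserving the masses of modes across levels. Learning balancing weights along an annealing schedule is the strategy of [16]. The distribution $\rho_i$ is a Christoffel, or leverage score, distribution, as used in least-squares approximation [17]. To our knowledge, its use as a tempering target and the comparison between levels in Step 3 of Appendix D are new.

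**Matrix log-concavity.** Raufi [5] introduced the real-variable Nakano condition and adapted the Demailly–Skoda theorem [7] to it. Positivity for symmetric powers appears in [8, 9]. Our main analytic input is the variance inequality of Cordero-Erausquin [6]. Versions of that inequality on convex domains have recently been applied to matrix discrepancy [18, 19].

**Feynman integrals.** Tropical sampling [20] builds on Panzer's Hepp bound [22] and has exponential cost in the number of edges. Borinsky [21] gives a polynomial-time sampler for a tropicalized sum over graphs, and notes that the known algorithms for individual integrals are exponential. Appendix C.1 is a quantitative form of the power counting in these works. We use it only to truncate the domain.

**Hardness.** Appendix E.3 combines the standard splitting argument for $k$-SUM [26] with an encoding of subset sums as degeneracies of Vandermonde-type systems, as in [27].

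## C The latent model: additional details

### C.1 Truncating the domain (Result 2.1(ii))

Write each $M_k$ and each $\Lambda_k$ as a sum of rank-one positive semidefinite matrices. By Cauchy–Binet, $F$ and $U$ are polynomials in $e^{y_1},\dots,e^{y_K}$ with nonnegative coefficients. Each exponent vector records how many vectors some basis takes from each expert.

There are at most $K^{n+1}$ monomials. Every nonzero coefficient is a rational number of polynomial bit length, and so lies between $2^{-\operatorname{poly}(N)}$ and $2^{\operatorname{poly}(N)}$.

Let $\varphi_U(y)$ and $\varphi_F(y)$ be the maxima of $\langle a,y\rangle$ over the exponent vectors of $U$ and $F$. Define
$$\varphi(y)=\langle\alpha,y\rangle+(\omega-c)\,\varphi_U(y)-\omega\,\varphi_F(y),$$
where $c$ is the exponent of $U^{-1}$ in $f$. Then $|\log f-\varphi|\le\operatorname{poly}(N)$ everywhere.

We may regard $\varphi$ as a function on $\mathbb R^K$. Since $\bar\alpha=cn+\omega$, it is unchanged when a constant is added to all coordinates. By the greedy algorithm, a basis of maximum weight can be chosen from the ordering of the $y_k$ alone. Thus $\varphi$ is linear on each cone of vectors with a given ordering, and
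$$\varphi(y)=\int_{\min_k y_k}^{\max_k y_k}\varphi\big(\mathbf 1_{\{k:\,y_k>t\}}\big)\,dt .$$

Let $S$ be a nonempty proper subset of the experts. If $\varphi(\mathbf 1_S)\ge0$, then $f$ is bounded below on a tube around a ray, which contradicts integrability. Hence $\varphi(\mathbf 1_S)\le-1/Q$, where $Q=O(N)$ is a common denominator of $c$ and the weights. Since $y_K=0$, we obtain $\varphi(y)\le-\|y\|_\infty/Q$.

It follows that
$$\int_{\|y\|_\infty>R}f\ \le\ e^{\operatorname{poly}(N)}\,e^{-R/(2Q)}\,(4QK)^{K-1}.$$
Integrating over the unit cube gives $\int f\ge e^{-\operatorname{poly}(N)}$. These two bounds prove the claim. ∎

### C.2 Curvature of the matrix lift (Result 2.2)

**Step 1.** *We compute the curvature of $M^{-1}$.*

The function $U$ is a nonnegative combination of exponentials, so $\log U$ is convex. Since $c\ge1$, the factor $e^{\langle\beta,y\rangle}U^{1-c}$ is log-concave. It therefore suffices to prove (3) for $F^{-1}(M^{-1})^{\otimes m}$.

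Fix $y$, and make a constant change of basis so that $M(y)=I$. Put $N_k=e^{y_k}M_k$, so that $\sum_{k=1}^KN_k=I$. For $j,k<K$,
$$\Theta_{jk}:=\Theta^{M^{-1}}_{jk}=\partial_k\big(N_jM^{-1}\big)=\delta_{jk}N_j-N_jN_k,$$
and $\partial_j\partial_k\log F=\operatorname{tr}\Theta_{jk}$.

Take vectors $u_1,\dots,u_{K-1}$, and put $u_K=0$ and $\bar u=\sum_kN_ku_k$. Then
$$\sum_{j,k<K}u_j^*\,\Theta_{jk}\,u_k=\sum_{k=1}^K(u_k-\bar u)^*N_k(u_k-\bar u)\ \ge\ 0 .$$
The block matrix $[\Theta_{jk}]$ is thus positive semidefinite, and so it is a sum of block matrices of the form $[w_jw_k^*]$. This does not yet give (3), in which the vector indices appear in the opposite order.

**Step 2.** *The determinant completes a square.*

At $y$, the curvature of $F^{-1}(M^{-1})^{\otimes m}$ is
$$(\operatorname{tr}\Theta_{jk})\,I+\sum_{i=1}^m\Theta_{jk}^{(i)},$$
where the superscript denotes action on the $i$th tensor factor. This expression is linear in $[\Theta_{jk}]$, so we may assume $\Theta_{jk}=w_jw_k^*$.

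Given symmetric tensors $v_j$, put $\Xi=\sum_jw_j\otimes v_j$, and number its tensor factors $0,\dots,m$. Let $\sigma_i$ exchange factors $0$ and $i$. The left side of (3) becomes
$$
\sum_{j,k}\Big[(w_k^*w_j)\,v_k^*v_j+\sum_{i=1}^mv_k^*(w_jw_k^*)^{(i)}v_j\Big]
=\Xi^*\Big(I+\sum_{i=1}^m\sigma_i\Big)\Xi .
$$
The tensor $\Xi$ is symmetric in its last $m$ factors. Hence $(I+\sum_i\sigma_i)\Xi=(m+1)\mathsf S\,\Xi$, where $\mathsf S$ is the orthogonal projection onto fully symmetric tensors. The expression above equals $(m+1)|\mathsf S\,\Xi|^2$, which is nonnegative.

**Step 3.** *We check regularity and the cost of evaluation.*

With $t=\|y-y'\|_\infty$, we have $e^{-t}M(y)\preceq M(y')\preceq e^tM(y)$, and the same holds for $\Lambda$. The four factors in (4) therefore contribute $\sum_k\beta_k$, $(c-1)n$, $n+1$ and $m$ to the exponent in (5). These sum to $\kappa$.

Use the basis $(E_a)$ of symmetric tensors defined by $x^{\otimes m}=\sum_{|a|=m}x^aE_a$. It contains $e_0^{\otimes m}$. The numbers $E_a^*(M^{-1})^{\otimes m}E_b$ are the coefficients of the polynomial $(x^*M^{-1}x')^m$. We can expand it by $m$ successive multiplications, and no intermediate polynomial has more than $r^2$ terms. ∎

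### C.3 Bounding the mixture weights (Result 2.3)

**Step 1.** *We express the weight as an expectation.*

Draw $z\sim q$ and independent variables $g_k\sim\operatorname{Gamma}(\alpha_k,1)$. Put $t_k=g_k/A_k(z)$. The joint density of $(z,t)$ is proportional to
$$\prod_kt_k^{\alpha_k-1}\exp\Big(-\sum_kt_kA_k(z)\Big).$$
In this proof we write $\Lambda$, $U$ and $V$ as functions of $t$ in place of $e^y$.

Given $t$, the vector $z$ is Gaussian with covariance $(2\Lambda(t))^{-1}$. The marginal density of $t$ is proportional to $\prod_kt_k^{\alpha_k-1}U(t)^{-1/2}e^{-V(t)}$. Integrating out its overall scale shows that $y=(\log(t_k/t_K))_{k<K}$ has density proportional to $f_{\alpha,1/2}$. The normalized weight of component $a$ is therefore
$$\mathbb E\big[U_at^a/U(t)\big].$$

**Step 2.** *We bound this quantity by a Gaussian moment.*

Jointly Gaussian variables $\xi_1,\dots,\xi_D$, with any means, satisfy
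$$\mathbb E\prod_j\xi_j^2\ \ge\ \det\operatorname{Cov}(\xi).$$
Indeed, $\mathbb E[\xi_D^2\mid\xi_1,\dots,\xi_{D-1}]$ is at least the conditional variance, which is a constant. Iterating gives the product of the successive conditional variances, and this product is the determinant.

Fix $t$. Write each $t_kA_k(z)$ as a sum of squares of affine functions $\xi_j(z)$, and let $b_j$ be their gradients. Let $B$ range over the index sets that contain exactly $a_k$ of the functions from expert $k$, for every $k$. The multinomial theorem gives
$$\prod_k\frac{(t_kA_k(z))^{a_k}}{a_k!}\ \ge\ \sum_B\prod_{j\in B}\xi_j(z)^2 .$$
By the Gaussian inequality and Cauchy–Binet, the conditional expectation of the right side is at least
$$\sum_B\frac{\det(b_j:j\in B)^2}{2^D\,U(t)}=\frac{U_at^a}{2^D\,U(t)} .$$

**Step 3.** *We average over $t$.*

The variables $t_kA_k(z)=g_k$ are independent, and $\mathbb E\,g_k^{j}=(\alpha_k)_j$. Hence
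$$\mathbb E\frac{U_at^a}{U(t)}\ \le\ 2^D\prod_k\frac{(\alpha_k)_{a_k}}{a_k!}=L\cdot\operatorname{DM}(a).$$
Finally, $L\le\big(2e(\bar\alpha+D)/D\big)^D$ and $\bar\alpha\le(D+\nu)/2+1$. ∎

## D Proofs: convergence of matrix tempering

### D.1 The matrix variance inequality

We use the following consequence of [6, Theorem 4 and Remark 5].

> **Theorem (Cordero-Erausquin).** Let $H$ be a $C^2$, integrable function from $\mathbb R^d$ to the positive definite Hermitian $r\times r$ matrices. Suppose that the left side of (3), computed for $H$, is everywhere at least $\lambda\sum_j|v_j|_H^2$, where $\lambda>0$. Then every $C^1$ function $u:\mathbb R^d\to\mathbb C^r$ with $\int|u|_H^2<\infty$ satisfies
> $$\min_{w\in\mathbb C^r}\int|u-w|_H^2\ \le\ \frac1\lambda\int\sum_j|\partial_ju|_H^2 .$$

### D.2 Proof of Theorem 3.1

Our choice of $J$ gives $e^{\kappa h}<2$. By (5), the values of $G$ at points within sup-distance $h$ agree up to a factor of 2 in the semidefinite order. In particular, this holds for neighboring grid points and for neighboring levels. Sums over $x\sim x'$ run over ordered pairs of neighboring points of $X$.

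**Step 1.** *We restrict the variance inequality to the cube.*

Let $\chi(y)=\sum_j(|y_j|-1)_+^3$. This function is convex and $C^2$, and it vanishes exactly on $\Omega$. For $\tau\ge0$, the weight
$$H_\tau=G\,e^{-|y|^2/(2d)-\tau\chi}$$
is integrable by (5), and it satisfies the hypothesis above with $\lambda=1/d$.

Apply the theorem to a bounded $C^1$ function $u$ with bounded gradient. Restrict the left side to $\Omega$, and let $\tau\to\infty$ on the right by dominated convergence. The Gaussian factor lies in $[1/2,1]$ on $\Omega$, so
$$
\min_w\int_\Omega|u-w|_G^2\ \le\ 2d\int_\Omega\sum_j|\partial_ju|_G^2 .
\tag{8}
$$
Each function $y\mapsto G(iy/J)$ is also Nakano log-concave and satisfies (5). Thus (8) holds at every level.

**Step 2.** *We pass to the grid.*

We claim that, for every level $i$ and every $u:X\to\mathbb C^r$,
$$
\min_w\sum_x|u(x)-w|^2_{G_i(x)}\ \le\ P\sum_{x\sim x'}|u(x)-u(x')|^2_{G_i(x)},
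\qquad P=32d^2J^2 .
\tag{9}
$$

Put $\eta=1/(2d)$. Smooth the indicators of the $J$ grid intervals into a $C^1$ partition of unity $(\phi_l)$ on $\mathbb R$, indexed by the centers of the intervals. Use symmetric transitions of width $\eta h$ and slope at most $2/(\eta h)$ around the interior breakpoints. Extend the first and last functions by the value 1. Each $\phi_l$ then has integral $h$ over $[-1,1]$. Define
$$\hat u(y)=\sum_{x\in X}u(x)\prod_j\phi_{x_j}(y_j).$$

On a part of the cell of $x$ with volume at least $(1-\eta)^dh^d\ge h^d/2$, we have $\hat u=u(x)$. Hence the left side of (8) for $\hat u$ is at least $h^d/4$ times the left side of (9).

The derivative $\partial_j\hat u(y)$ vanishes unless $y_j$ lies in a transition. There it equals a scalar of size at most $2/(\eta h)$ times a convex combination of differences $u(x+he_j)-u(x)$. The coefficients are $\prod_{l\ne j}\phi_{x_l}(y_l)$. For $y\in\Omega$, every $x$ that contributes is within sup-distance $h$ of $y$. Jensen's inequality and integration give
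$$\int_\Omega\sum_j|\partial_j\hat u|^2_{G_i}\ \le\ \frac{8h^d}{\eta h^2}\sum_{x\sim x'}|u(x)-u(x')|^2_{G_i(x)} .$$
Substituting both bounds into (8) proves (9), since $64d/(\eta h^2)=P$.

**Step 3.** *We compare the norms of a scalar function at neighboring levels.*

For $g:X\to\mathbb R$, write
$$\|g\|_i^2=\sum_xg(x)^2\rho_i(x),\qquad
\mathcal E_i(g)=\sum_{x\sim x'}\big(g(x)-g(x')\big)^2\rho_i(x).$$
We claim that, for $i\ge1$,
$$
\boxed{\ \|g\|_i\ \le\ \|g\|_{i-1}+3\sqrt{P\,\mathcal E_i(g)}\ }
\tag{10}
$$

Extend the norm to matrix-valued functions $\Phi:X\to\mathbb C^{r\times r}$ by
$$\|\Phi\|_j^2=\frac1r\sum_x\operatorname{tr}\big(Z_j^{-1}\Phi(x)^*G_j(x)\Phi(x)\big).$$
This is a Hilbert space norm, and it agrees with the earlier one when $\Phi=gI$. Since $G_{i-1}\preceq2G_i$ and $Z_{i-1}^{-1}\preceq2Z_i^{-1}$,
$$\|\Phi\|_{i-1}\le2\|\Phi\|_i. \tag{11}$$

Define the constant matrix
$$T=Z_i^{-1}\sum_xg(x)\,G_i(x).$$
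For a vector $\xi$ and the function $u(x)=g(x)\xi$, the minimum in (9) is attained at $w=T\xi$. Sum (9) over the columns $\xi$ of $Z_i^{-1/2}$ and divide by $r$. This gives
$$\|gI-T\|_i^2\le P\,\mathcal E_i(g). \tag{12}$$

Because $T$ is constant,
$$\|T\|_j^2=\frac1r\big\|Z_j^{1/2}TZ_j^{-1/2}\big\|_{\mathrm F}^2 .$$
For every $j$, the matrix inside the Frobenius norm has the same eigenvalues as $T$. For $j=i$ it is Hermitian, so its squared norm equals the sum of their squares. For $j=i-1$, Schur triangularization shows that its squared norm is at least this sum. Hence
$$\|T\|_i\le\|T\|_{i-1}. \tag{13}$$

The triangle inequality, (13) and (11) now give
$$
\|g\|_i\ \le\ \|T\|_{i-1}+\|gI-T\|_i\ \le\ \|g\|_{i-1}+3\|gI-T\|_i .
$$
Together with (12), this proves (10).

**Step 4.** *We sum over levels to obtain the spectral gap.*

Let $g$ be a real function on $\{0,\dots,I\}\times X$, and write $g_i=g(i,\cdot)$. Subtract a constant so that $g_0$ has mean zero under the uniform distribution $\rho_0$. Since $G_0$ is constant, (9) gives $\|g_0\|_0^2\le P\,\mathcal E_0(g_0)$. By (10),
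$$\|g_i\|_i\ \le\ \|g_{i-1}\|_{i-1}+\|g_i-g_{i-1}\|_{i-1}+3\sqrt{P\,\mathcal E_i(g_i)} .$$

Iterating and applying Cauchy–Schwarz, we find $\|g_i\|_i^2\le9P(2I+1)\,\mathcal D$ for every $i\le I$, where
$$\mathcal D=\sum_{j=0}^I\mathcal E_j(g_j)+\sum_{j=1}^I\|g_j-g_{j-1}\|_{j-1}^2 .$$

With accurate weights, $\Pi(i,x)$ is within a factor of 4 of $\rho_i(x)/(I+1)$. Thus
$$\operatorname{Var}_\Pi(g)\le36P(2I+1)\,\mathcal D.$$

Neighboring states have stationary probabilities within an absolute constant factor of each other, and each move is proposed with probability $1/(4d+4)$. The Dirichlet form of the chain is therefore at least an absolute constant times $\mathcal D/(d(I+1))$. The inverse gap is $O(dPJ^2)=O(d^3\kappa^4)$, which proves (i).

The initial distribution is at most $4(I+1)\Pi$, and the chain is lazy and reversible. It is thus within total variation distance $\zeta$ of $\Pi$ after $O(d^3\kappa^4\log(2\kappa/\zeta))$ steps. We take $\zeta$ to be a small multiple of the allowed failure probability divided by the number of runs. By coupling, we may then treat all runs as exact independent draws from $\Pi$.

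**Step 5.** *We show that the learned weights remain accurate.*

The matrix $W_0$ equals $Z_0^{-1}$ exactly. Suppose that $W_0,\dots,W_I$ are accurate, and put
$$S=\sum_{i\le I}\sum_xp_i(x)\le2(J+1).$$
Then
$$
\Pi(i=0)=\frac1S,\qquad
\mathbb E_\Pi\Big[\mathbf 1[i=I]\,\frac{G_{I+1}(x)}{p_I(x)}\Big]=\frac{Z_{I+1}}S .
\tag{14}
$$

A positive semidefinite matrix is bounded by its trace times the identity. Therefore
$$G_I(x)\ \preceq\ r\rho_I(x)\,Z_I\ \preceq\ 2r\,p_I(x)\,Z_I. \tag{15}$$
After conjugation by $Z_{I+1}^{-1/2}$, the random matrix in (14) thus has eigenvalues in $[0,8r]$, and its mean is $1/S$ times the identity.

Apply Hoeffding's inequality to the real and imaginary parts of its entries, and to the indicator of $i=0$. After $\operatorname{poly}(r,J,\log(1/\delta))$ runs, both empirical means are within a factor $1\pm1/4$ of their expectations, except with probability $\delta/(4J)$. For the matrix, this holds in the semidefinite order. On this event $W_{I+1}$ is accurate.

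The identities (14) are exact for any accurate weights, so errors do not accumulate across levels. By a union bound, all the weights are accurate except with probability $\delta/4$.

**Step 6.** *We recover the scalar target.*

Now take $I=J$. For every measurable $E\subseteq\Omega$,
$$
\mathbb E\big[Y_b\,\mathbf 1_E(y_b)\big]=\frac1{Sh^d}\int_Ev^*G(y)v\,dy .
\tag{16}
$$
Put $Y_{\max}=8r\,v^*W_J^{-1}v$. By (15) and the comparison within each cell,
$$Y_b\le4r\,v^*Z_Jv\le Y_{\max},\qquad
\mathbb E\,Y_b\ge\frac{v^*Z_Jv}{2S}\ge\frac{Y_{\max}}{32rS}.$$

Hoeffding's inequality now gives relative estimates of $\mathbb E\,Y_b$ and $1/S$ from polynomially many runs. With (16), this proves (ii).

By (16), an accepted point has density proportional to $v^*Gv$ on $\Omega$. Each trial succeeds with probability at least $1/(32rS)$, so $O(rJ\log(2/\varepsilon))$ trials suffice. Taking $\delta$ to be a small multiple of $\varepsilon$ proves (iii). ∎

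## E Proofs: the complexity of inference

### E.1 Proof of Theorem 4.1

Use Result 2.1(ii) to restrict $f=f_{\alpha,1}$ to a cube $[-R,R]^{K-1}$. Let $G$ be its lift from Result 2.2. The function $y\mapsto G(Ry)$ satisfies the hypotheses of Theorem 3.1, with $d=K-1$ and $\kappa=\operatorname{poly}(N)\log(2/\varepsilon)$.

That theorem estimates the truncated integral and samples $y$. Result 2.1(i) converts these into an estimate of $C_\alpha$ and a sample of $z$. Running each stage with accuracy a small multiple of $\varepsilon$ gives the stated bounds.

For the estimator on a Turing machine, note that the eigenvalues of $G$ on the cube have logarithms of polynomial size. Its entries and the gamma factors can be computed to any polynomial number of bits in polynomial time. Step 5 of Appendix D leaves constant slack, so each $W_i$ may be rounded. Rounding the transition probabilities and the points $y_b$ to sufficiently many bits changes the failure probability and the estimate by exponentially small amounts. ∎

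### E.2 Proof of Theorem 4.2

Restrict $f=f_{\alpha,1/2}$ to a cube $\Omega_R$ as in Result 2.1(ii). Put
$$\mathcal I=\int_{\Omega_R}f,\qquad \mathcal I_a=\int_{\Omega_R}f_{\alpha+a,\,3/2}.$$
We may assume $\mathcal I\ge\frac12\int f$.

Draw $B$ independent indices from $\operatorname{DM}$, using a Pólya urn, and give index $a$ the weight
$$w(a)=U_a\,\mathcal I_a/\operatorname{DM}(a).$$
By (6) and Result 2.3, these weights have mean $\mathcal I$ and lie in $[0,2L\mathcal I]$. Their average $\hat{\mathcal I}$ has standard deviation at most $\mathcal I\sqrt{2L/B}$. Thus $B=O(L/\varepsilon^2)$ suffices for estimation.

To sample, select one of the drawn indices with probability proportional to its weight. Then draw $y$ from the corresponding normalized component $P_a$ on $\Omega_R$.

For an event $E\subseteq\Omega_R$, let $\hat{\mathcal I}_E$ be the average of $w(a)P_a(E)$. It has mean $\mathcal I_E=\int_Ef$ and obeys the same bound on its standard deviation. Given the drawn indices, the output lies in $E$ with probability $\hat{\mathcal I}_E/\hat{\mathcal I}$, and
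$$\Big|\frac{\hat{\mathcal I}_E}{\hat{\mathcal I}}-\frac{\mathcal I_E}{\mathcal I}\Big|\ \le\ \frac{|\hat{\mathcal I}_E-\mathcal I_E|+|\hat{\mathcal I}-\mathcal I|}{\mathcal I}.$$
If $\hat{\mathcal I}=0$, we return an arbitrary point, and the right side is then at least 1. Taking expectations bounds the total variation error by $2\sqrt{2L/B}$.

It remains to compute the weights and sample the components. Each component has a lift of size $\binom{D+\omega-1}{D}=(\omega)_D/D!\le L$. Theorem 3.1 therefore estimates $\mathcal I_a$, with failure probability $\varepsilon/B$, and samples $P_a$ in time $\operatorname{poly}(N,L,1/\varepsilon)$. These approximations add $O(\varepsilon)$ to the errors above.

To compute $U_a$, let $k_1,\dots,k_D$ list each expert $k$ exactly $a_k$ times. Polarization gives
$$U_a\prod_ka_k!=\sum_{S\subseteq\{1,\dots,D\}}(-1)^{D-|S|}\det\Big(\sum_{j\in S}\Lambda_{k_j}\Big),$$
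which requires $2^D\le L$ determinants. Result 2.1(i) completes the proof, and the finite-precision argument of Appendix E.1 applies unchanged. ∎

### E.3 Proof of Theorem 4.3

We use a standard consequence of the sparsification lemma [25] and the usual reduction from 3-SAT. Under randomized ETH, there is $c_0>0$ such that Subset Sum, with $u$ positive integers of $O(u)$ bits, has no bounded-error algorithm running in time $O(2^{c_0u})$.

**Step 1.** *We fix the size of the subset.*

Let the target be $\tau_0$, and let $2\le g\le u$. Split the integers into $g$ groups of nearly equal size. For each distinct subset sum $\sigma$ of group $i$, including zero, create the number
$$\sigma(g+1)^g+(g+1)^{i-1}.$$
This gives distinct integers $b_1,\dots,b_K$, where $2g\le K\le g\,2^{\lceil u/g\rceil}$.

Consider choosing $g$ of them with sum
$$\tau_0(g+1)^g+\sum_{i=1}^g(g+1)^{i-1}.$$
The last $g$ digits in base $g+1$ force one choice from each group. Such a choice therefore exists exactly when the original instance has a solution.

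By taking complements, we may instead prescribe a subset of size $K-g$. In either version, denote the required size by $n+1$ and the required sum by $\tau$. Note that $1\le n<K$.

**Step 2.** *We construct the experts.*

For $z=(z_0,\dots,z_{n-1})\in\mathbb C^n$ and an integer $\lambda\ge1$, put
$$\xi_k(z)=b_k^{n+1}-\tau b_k^n+\sum_{j<n}z_jb_k^j,\qquad A_k(z)=1+\lambda|\xi_k(z)|^2 .$$
With unit weights, these experts form a circular product with $D=2n$ and $\nu=2(K-n)$. Its normalizing constant satisfies
$$\lambda^KC_\alpha=\int\prod_k\big(\lambda^{-1}+|\xi_k(z)|^2\big)^{-1}dz .$$

For every set $S$ of size $n+1$, taking a divided difference gives
$$
\sum_{k\in S}\frac{\xi_k(z)}{\prod_{j\in S\setminus\{k\}}(b_k-b_j)}=\sum_{k\in S}b_k-\tau .
\tag{17}
$$

**Step 3.** *If there is no solution, the integral is small.*

The right side of (17) is then always a nonzero integer. At every $z$, it follows that at most $n$ of the values $|\xi_k(z)|$ are below $1/K$.

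Partition $\mathbb C^n$ according to the set $B$ of indices of the $n$ smallest values. On each part, use $w=(\xi_k)_{k\in B}$ as coordinates. The Jacobian is the square of a nonzero integer Vandermonde determinant, so $dz\le dw$.

Every $k\notin B$ satisfies $|\xi_k|^2\ge K^{-2}\max(1,\|w\|_\infty^2)$, and there is at least one such $k$. Hence
$$\prod_{k\notin B}|\xi_k|^2\ \ge\ K^{-2K}\prod_{j\in B}\max(1,|w_j|^2)^{1/n}.$$
Integrating each coordinate separately and summing over $B$ gives
$$
\lambda^KC_\alpha\ \le\ 2^KK^{2K}\big[\pi\big(n+\log(1+\lambda)\big)\big]^n .
\tag{18}
$$

The same calculation shows that $C_\alpha<\infty$ for every instance, with or without a solution. For this purpose, use the bound $\lambda^{-1}+|\xi_k|^2\ge\lambda^{-1}\max(1,\|w\|_\infty^2)$ for $k\notin B$.

**Step 4.** *If there is a solution, the integral is large.*

Let $S$ be a solution. The polynomial $\prod_{j\in S}(x-b_j)$ begins with $x^{n+1}-\tau x^n$. Its remaining coefficients define a point $z^\circ$ at which $\xi_k=0$ for all $k\in S$.

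Put $H=(2+2\max_k|b_k|)^{n+1}$. Then $|\xi_k(z^\circ)|\le H$ for every $k$. On the polydisc of radius $\lambda^{-1/2}/H$ about $z^\circ$, each $\xi_k$ changes by at most $\lambda^{-1/2}$.

On this polydisc, the $n+1$ factors indexed by $S$ are at least $\lambda/2$, and the other factors are at least $1/(5H^2)$. Its volume is $(\pi/(\lambda H^2))^n$. Therefore
$$
\lambda^KC_\alpha\ \ge\ \lambda\,(5H^2)^{-K}.
\tag{19}
$$

**Step 5.** *We compare the running times.*

Choose $\lambda$ with $\operatorname{poly}(K,u)$ bits so that the bound in (19) exceeds the bound in (18) by a factor greater than 4. A factor-2 approximation of $C_\alpha$ then decides the instance. The input size and the time of the reduction are $(Ku)^{O(1)}$, with an absolute exponent.

- For (a), fix $g$ and take $n+1=K-g$. Then $\nu=2g+2$ and $N=2^{O(u/g)}\operatorname{poly}(u)$.
- For (b), fix $g$ and take $n+1=g$. Then $D=2g-2$, and $N$ satisfies the same bound.
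- For (c), take $g=u$ and $n+1=u$. Then $K=2u$, $D=2u-2$, $\nu=D+4$ and $N=\operatorname{poly}(u)$.

Take $c$ small enough and, in the first two cases, $g$ large enough. An algorithm as in the theorem would then solve Subset Sum in time $O(2^{c_0u})$, which contradicts randomized ETH. ∎
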